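\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[a4paper,textwidth=5.85in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sel}{\operatorname{Sel}}
\newcommand{\Agg}{\operatorname{Agg}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ch}{\mathsf{T}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{When does model selection for causal parameters\\ need a benchmark?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Methods that choose among possibly biased estimators of a causal parameter usually compare each candidate with a nearly unbiased benchmark. We ask whether the benchmark can be dispensed with. We consider $d$ independent subgroups from an arbitrary dominated model, a bounded scalar parameter in each subgroup, squared error, and $G$ candidates that act subgroup by subgroup.

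For \emph{selecting} a candidate, the minimax regret equals the error of the best estimate of risk differences, up to universal factors and an additive term of order $\sqrt{\log G/d}$. For candidates computed from external data, consistent selection is therefore possible if and only if there are benchmarks with arbitrarily small bias. The rate $\sqrt{\log G/d}$ is attainable if and only if there is an exactly unbiased benchmark with bounded variance.

For \emph{aggregation}, where any estimate may be reported, we give a formula that bounds the minimax regret for all $d$ and $G$ and is its exact limit when $\log G/d$ tends to a positive constant. External candidates can be aggregated at the rate $\log G/d$ in models in which every selection rule is inconsistent. An explicit one-pass method achieves this, using only upper and lower benchmarks that are sufficiently tight near a running guess.

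In the Gaussian instrumental variables model with known covariance, first stages bounded away from zero and a fixed number of external candidates, both regrets are $\exp\{-\Theta(\log^{3/4}d)\}$ if the sign of the first stage is known, and $\exp\{-\Theta(\log^{1/2}d)\}$ if it is not.
\end{abstract}

\section{Introduction}

A prediction can be checked against an outcome. An estimate of a causal effect cannot, because the effect is never observed. The usual remedy is to check it against a benchmark, that is, an estimator which may be noisy but has negligible bias. \citet{rothenhaeusler} built a general model selection criterion on this idea. For a $d$-dimensional target with independent sub-Gaussian errors, he showed that choosing among $G$ candidates costs order $\sqrt{\log G/d}$ per coordinate, plus the error of certain variance estimates. Model selection thus becomes cheap when effects are estimated in many subgroups.

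That bound assumes that the benchmark has no bias. Averaging over subgroups removes noise but not bias, so this assumption matters most when $d$ is large. It fails in several common settings.

\paragraph*{Weak instruments.} The instrumental variables estimator is a ratio and has no mean. If the sign of the first stage is known there is an unbiased estimator, but its variance is infinite.

\paragraph*{Limited overlap.} If propensities are unknown and subgroups are small, some subgroups contain no treated unit, and no estimator of the subgroup effect is unbiased.

\paragraph*{Effects on a nonlinear scale.} Even in a randomized experiment, a log rate ratio has no unbiased estimator based on a fixed number of events.

\medskip
One may hope that some other method, not based on a benchmark, would work in these settings. We determine when this is so. The answer depends on whether the analyst has to report one of the candidates.

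\subsection{Related work}

Benchmarks underlie the focused information criterion \citep{claeskens}, the sample-splitting criterion of \citet{brookhart}, and the criterion of \citet{rothenhaeusler}. When an unbiased Gaussian observation of the target is available, the optimal rates are $\sqrt{\log G/d}$ for selection and $\log G/d$ for aggregation \citep{rigollet}. \citet{bellec} and \citet{peng} treat affine candidates computed from the same data. \citet{lan} aggregate estimators of conditional treatment effects using a doubly robust benchmark, and the error of its nuisance estimates enters their bound. All of these results start from a given benchmark.

The closest work on necessity concerns estimation of a single functional. Building on \citet{donoho} and \citet{juditsky}, \citet{polyanskiy} showed that Le Cam's two-point bound is the convex dual of the best trade-off between bias and variance. Our Lemma~\ref{lem:duality} is a version of their duality, and it drives our lower bound for selection. Duality alone does not settle aggregation, which we show can be easy when the average effect cannot be estimated consistently.

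Our general upper bound for aggregation combines the minimax theorem with the chain rule for mutual information. This device comes from sequential decision making \citep{russo,lattimore,foster}. The matching lower bound uses random codes above capacity, as in \citet{han}. The weights in our explicit method are second-order multiplicative weights \citep{cesa}, with the function $1+x+x^2/2$ of \citet{catoni}.

The applications use polynomial approximation, following \citet{cai} and \citet{wu}. \citet{lee} use polynomials in the propensity to bound treatment effects under limited overlap. \citet{hirano} proved that unbiased instrumental variables estimators do not exist when the first stage is unrestricted, and \citet{andrews} constructed one for a known sign.

\subsection{Our contribution}

All results concern independent subgroups, a dominated model, a bounded parameter and squared error.

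First, we show that selection requires a benchmark. Up to universal factors and a term of order $\sqrt{\log G/d}$, no selection rule has smaller worst-case regret than the one that minimizes a sum of nearly unbiased risk estimates (Theorem~\ref{thm:selection}). For external candidates, the rate obtained by \citet{rothenhaeusler} is attainable only if an exactly unbiased benchmark exists (Corollary~\ref{cor:selection}).

Second, we find the minimax regret of aggregation, including its constant, when $\log G/d$ has a positive limit (Theorem~\ref{thm:exact}). For external candidates this yields necessary and sufficient conditions for consistency and for the rate $\log G/d$ (Corollary~\ref{cor:exact}).

Third, we show that aggregation of external candidates does not always require a benchmark. We give a method that attains the rate $\log G/d$ from benchmarks that are accurate only near a running guess (Theorem~\ref{thm:local}). Their bias matters only when the guess is poor. In that case a small step from the guess toward the data gains more than the bias costs. A selection rule cannot take this step. In smooth models some local accuracy is necessary (Theorem~\ref{thm:necessary}).

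Finally, we apply the theory to the three settings above. To our knowledge the rates for instrumental variables (Theorem~\ref{thm:iv}) are new.

\subsubsection{Outline}

Section~\ref{sec:method} describes the setting and two methods. Section~\ref{sec:theory} contains the general results and Section~\ref{sec:applications} the applications. Proofs are in the supplementary material.

\section{Selection and aggregation}\label{sec:method}

\subsection{Setting and notation}

The data of one subgroup follow a model $\{P_\eta:\eta\in\mathcal H\}$, and the parameter of interest is $\theta(\eta)\in[-1,1]$. The index $\eta$ includes all nuisance parameters. We observe independent $X_j\sim P_{\eta_j}$, $j=1,\dots,d$, where $\eta_1,\dots,\eta_d\in\mathcal H$ are unknown and unrelated. Here $X_j$ is the whole sample of subgroup $j$. We write $\theta_j=\theta(\eta_j)$.

A \emph{rule} is a statistic $f$ with values in $[-1,1]$. Its risk is $R_f(\eta)=\E_\eta(f(X)-\theta(\eta))^2$. Fix a nonempty class $\mathcal F$ of rules. Candidate $g\in\{1,\dots,G\}$ estimates $\theta_j$ by $f_{gj}(X_j)$, where $f_{gj}\in\mathcal F$, and has risk
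\[
R(g)=\frac1d\sum_{j=1}^d R_{f_{gj}}(\eta_j).
\]
We speak of \emph{external candidates} if $\mathcal F$ is the class of all constants in $[-1,1]$, and then write $a_{gj}$ for $f_{gj}$. This covers arbitrary estimators computed from independent data, after conditioning on those data.

The minimax regrets of selection and of aggregation are
\begin{align*}
\Sel(d,G)&=\sup_{(f_{gj})}\ \inf_{\bar g}\ \sup_{\eta_1,\dots,\eta_d}\Big\{\E R(\bar g)-\min_g R(g)\Big\},\\
\Agg(d,G)&=\sup_{(f_{gj})}\ \inf_{\hat\theta}\ \sup_{\eta_1,\dots,\eta_d}\Big\{\frac1d\sum_{j=1}^d\E(\hat\theta_j-\theta_j)^2-\min_g R(g)\Big\}.
\end{align*}
The index $\bar g$ and the vector $\hat\theta$ may depend on all data and may be randomized. For external candidates, $\E R(\bar g)$ is the mean squared error of the selected estimator, so $0\le\Agg\le\Sel$. For general candidates, $\E R(\bar g)$ and this mean squared error differ by at most $\sqrt{8\log G/d}$, by Hoeffding's inequality. We abbreviate
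\[
t=\sqrt{\log G/d}.
\]

For a bounded function $\phi$ on $\mathcal H$ and $\tau>0$, the quality of the best benchmark for $\phi$ is
\begin{equation}\label{eq:omega}
\omega_\phi(\tau)=\inf_T\Big\{\sup_\eta|\E_\eta T-\phi(\eta)|+\tau\,\sup_\eta(\E_\eta T^2)^{1/2}\Big\},
\end{equation}
where $T$ ranges over statistics of one subgroup. This function is nondecreasing, and $\omega_\phi(c\tau)\ge c\,\omega_\phi(\tau)$ for $0<c\le1$. Its limit $\omega_\phi(0)$ is the infimum of the maximal bias over bounded statistics. We set
\[
\omega=\omega_\theta,\qquad \Omega=\sup_{f,f'\in\mathcal F}\omega_{R_f-R_{f'}}.
\]
For constants, $R_a-R_{a'}=a^2-a'^2-2(a-a')\theta$. Hence, for external candidates,
\begin{equation}\label{eq:external}
4\omega(\tau)\le\Omega(\tau)\le4\omega(\tau)+\tau .
\end{equation}
We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, $\TV$ for total variation, $I(\cdot\,;\cdot)$ for mutual information, and $\Ch_m$ for the Chebyshev polynomial of degree $m$.

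\subsection{The methods}

For selection, fix $f_0\in\mathcal F$ and $w>\Omega(t)$. For each rule $f$ in use, choose a statistic that makes the expression in \eqref{eq:omega} at most $w$ for $\phi=R_f-R_{f_0}$ and $\tau=t$. Clip it to $[-w/t^2,w/t^2]$ and call the result $T_f$. Then select
\begin{equation}\label{eq:criterion}
\bar g\in\arg\min_g\hat R(g),\qquad \hat R(g)=\frac1d\sum_{j=1}^dT_{f_{gj}}(X_j).
\end{equation}
The criterion of \citet{rothenhaeusler} has this additive form, with summands built from a benchmark and from variance estimates.

\subsubsection{Aggregating with local benchmarks}\label{sec:algorithm}

For aggregation, we replace the benchmark by a pair of statistics that bracket the parameter in expectation. The bracket only has to be tight near a given guess $a$.

\begin{definition}[Local benchmarks]\label{def:local}
The model has local benchmarks with constants $\kappa,b,\sigma\ge0$ if there are statistics $T_a^-,T_a^+,U_a$, jointly measurable in $a\in[-1,1]$ and the data, such that for all $a$ and $\eta$,
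\begin{gather}
\E_\eta T_a^-\le\theta(\eta)\le\E_\eta T_a^+,\label{eq:bracket}\\
\E_\eta[T_a^+-T_a^-]\le2\kappa\,(\theta(\eta)-a)\,\E_\eta U_a+2b,\label{eq:width}\\
\E_\eta U_a^2\le1,\qquad\E_\eta(T_a^\pm-a)^2\le\sigma^2.\label{eq:moments}
\end{gather}
\end{definition}

Typically $\E_\eta U_a$ is of the order of $\theta-a$. Then \eqref{eq:width} with $b=0$ allows a bracket of width of order $(\theta-a)^2$. An ordinary benchmark $T$ with bias at most $b$ is the special case $T_a^\pm=T\pm b$, $U_a=0$, $\kappa=0$.

Suppose that $\kappa<1$, and put $\epsilon=(1-\kappa^2)/3$ and $\beta=\epsilon/(2(\sigma+1)^2)$. Given external candidates, start from the weights $p_g=1/G$ and do the following for $j=1,\dots,d$.
\begin{enumerate}
\item Compute the guess $a=\sum_gp_ga_{gj}$, the deviations $\delta_g=a_{gj}-a$, and $V=\sum_gp_g\delta_g^2$.
\item Report
\begin{equation}\label{eq:estimator}
\hat\theta_j=a+\kappa\sqrt V\,U_a(X_j).
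\end{equation}
\item Let $z_g=2\delta_g(T_a^\pm(X_j)-a)-(1-\epsilon)\delta_g^2$, using $T_a^+$ if $\delta_g\ge0$ and $T_a^-$ otherwise. Multiply $p_g$ by $1+\beta z_g+\beta^2z_g^2/2$ and renormalize.
\end{enumerate}
Each candidate is scored by the end of the bracket that favours it. The reported estimate moves toward the data by an amount proportional to the disagreement among the candidates. The method needs $O(dG)$ arithmetic operations.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

Beyond the setting of Section~\ref{sec:method}, we make one assumption. It is in force throughout and is used to apply the minimax theorem.

\begin{assumption}\label{ass}
The laws $P_\eta$ are dominated by a $\sigma$-finite measure $\mu$.
\end{assumption}

The model need not be parametric, smooth or convex, and $\theta$ need not be identified.

\subsection{Selection requires a benchmark}

\begin{theorem}[Minimax regret of selection]\label{thm:selection}
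For every class $\mathcal F$ and all $2\le G\le2^{d/2}$,
\[
\frac{\Omega(t)}{192}-2t\ \le\ \Sel(d,G)\ \le\ 5\,\Omega(t).
\]
The rule \eqref{eq:criterion} has regret at most $5w$.
\end{theorem}

\begin{corollary}[Necessity of a benchmark]\label{cor:selection}
Consider external candidates and $2\le G\le2^{d/2}$.
\begin{enumerate}
\item $\Sel(d,2)\to0$ if and only if $\omega(0)=0$. In that case $\Sel(d,G)\to0$ whenever $\log G/d\to0$.
\item $\Sel(d,2)=O(d^{-1/2})$ if and only if there is a statistic $T$ with $\E_\eta T=\theta(\eta)$ for all $\eta$ and $\sup_\eta\E_\eta T^2<\infty$. In that case $\Sel(d,G)=O(t)$.
\item Suppose that there are $\eta,\eta'$ with $\theta(\eta)\ne\theta(\eta')$ and $\TV(P_\eta,P_{\eta'})<1$. Then $\Sel(d,G)/\omega(t)$ lies between two positive constants that do not depend on $d$ or $G$.
\end{enumerate}
\end{corollary}

If the candidates use the same data, a benchmark for $\theta$ is not enough. One must also estimate the product of $\theta$ with the mean of a difference of rules. In the criterion of \citet{rothenhaeusler}, the variance estimates serve this purpose.

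\begin{example}[A benchmark need not suffice]
Let $X\sim\mathrm{Bin}(n,\theta)$ with $\theta\in[0,1]$, and let $\mathcal F$ contain all rules. The means of statistics are the polynomials of degree at most $n$. The difference $R_f-R_{f'}$ is a polynomial of degree at most $n+1$. For $f(x)=(-1)^x=-f'(x)$, its leading coefficient has absolute value $2^{n+2}$. The uniform distance on $[0,1]$ from $\theta^{n+1}$ to polynomials of lower degree is $2^{-2n-1}$. Hence $\Omega(t)\ge2^{1-n}$ for all $t$, and no selection rule is consistent, although $X/n$ is unbiased.
\end{example}

\subsection{The exact regret of aggregation}

Call a finitely supported law $\pi$ of a pair $(f,\eta)\in\mathcal F\times\mathcal H$ a \emph{configuration}. Given the pair, draw $X\sim P_\eta$. Define
\[
\Delta(\pi)=\E(\E[\theta|X]-\theta)^2-\E(f(X)-\theta)^2,\qquad I(\pi)=I(f;X).
\]
Thus $\Delta(\pi)$ is the advantage of the random rule $f$ over the Bayes estimator that does not observe $f$, and $I(\pi)$ measures how much the data reveal about $f$. For $r\ge0$, let
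\[
\Psi(r)=\sup\Big\{\sum_uw_u\Delta(\pi_u):\ \sum_uw_uI(\pi_u)\le r\Big\},
\]
where the supremum is over finite collections of configurations $\pi_u$ and probability weights $w_u$. The function $\Psi$ is bounded, concave and nondecreasing. It involves only one subgroup.

\begin{theorem}[Minimax regret of aggregation]\label{thm:exact}
For every class $\mathcal F$:
\begin{enumerate}
\item $\Agg(d,G)\le\Psi(\log G/d)$ for all $d$ and $G$.
\item If $d\to\infty$ and $\log G/d\to r\in(0,\infty)$, then $\Agg(d,G)\to\Psi(r)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Conditions for aggregation]\label{cor:exact}
Consider external candidates.
\begin{enumerate}
\item $\Agg(d,G_d)\to0$ for every sequence with $\log G_d/d\to0$ if and only if $\Psi(r)\to0$ as $r\downarrow0$.
\item Let $K\ge0$. Then $\Agg(d,G)\le K\log G/d$ for all $d\ge1$ and $G\ge2$ if and only if
\begin{equation}\label{eq:infoineq}
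\Var\E[\theta|A]-\Var\E[\theta|X]\le K\,I(A;X)
\end{equation}
for every finitely supported law of a pair $(A,\eta)$, where $X\sim P_\eta$ given the pair.
\end{enumerate}
\end{corollary}

The term $\Var\E[\theta|X]$ explains why aggregation can be easier than selection. A hidden variable $A$ may shift the mean effect without changing the law of the data. This defeats selection. It defeats aggregation only if $A$ explains more of the variation in $\theta$ than the data do.

\subsection{Finite-sample bound}

The estimator behind Theorem~\ref{thm:exact} comes from the minimax theorem. The next result concerns the explicit method of Section~\ref{sec:algorithm}.

\begin{theorem}[Local benchmarks suffice]\label{thm:local}
Suppose that the model has local benchmarks with $\kappa<1$. For all $d$ and $G$, all external candidates and all $\eta_1,\dots,\eta_d$, the estimator \eqref{eq:estimator} satisfies
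\[
\frac1d\sum_{j=1}^d\E(\hat\theta_j-\theta_j)^2\le\min_gR(g)+\frac{3}{1-\kappa^2}\Big(b^2+2(\sigma+1)^2\,\frac{\log G}{d}\Big).
\]
\end{theorem}

With an ordinary benchmark, the squared bias enters the bound. With local benchmarks and $b=0$ there is no bias term, even if $\omega(0)>0$. This occurs for a large class of parameters.

\begin{corollary}[Aggregation without a benchmark]\label{cor:smooth}
Let each subgroup consist of $n$ i.i.d.\ observations $Y_i\in[0,1]$, from a dominated family of laws that contains all Bernoulli laws. Let $\theta=\varphi(\E Y_1)$, where $\varphi$ maps $[0,1]$ onto $[-1,1]$, is twice continuously differentiable with $\varphi'>0$, and is not a polynomial. Consider external candidates.
\begin{enumerate}
\item For every $n$, $\liminf_{d\to\infty}\Sel(d,2)>0$.
\item There are $n_0$ and $C$, depending only on $\varphi$, such that $\Agg(d,G)\le C\log G/d$ for all $n\ge n_0$ and all $d$ and $G$.
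\end{enumerate}
\end{corollary}

\subsection{Local accuracy is necessary}

A \emph{paired submodel} with half-width $s$ is a family $\eta(\nu,\pm)\in\mathcal H$, $\nu\in N$, such that $\theta(\eta(\nu,\pm))=a\pm s$ for a fixed $a$. Let
\[
h=\sup_\nu H(P_{\eta(\nu,+)},P_{\eta(\nu,-)}).
\]
Let $\omega_{\rm loc}$ be the function \eqref{eq:omega} for this submodel and $\phi=(\theta-a)/s$. It measures bias relative to $s$.

\begin{theorem}[Lower bound for aggregation]\label{thm:necessary}
Consider external candidates, $2\le G\le2^{d/2}$ and $0<\gamma\le1$. If some paired submodel satisfies $\omega_{\rm loc}(\gamma^2t/1000)\ge\gamma$ and $h\le\gamma/1000$, then
\[
\Agg(d,G)\ge\gamma^2s^2/1000.
\]
\end{theorem}

In particular, $\Agg(d,2)\to0$ forces $\omega_{\rm loc}(0)\le1000h$ for every paired submodel. In a smooth model $h=O(s)$. Consistent aggregation then requires statistics whose bias on $\{\theta=a\pm s\}$ is $O(s^2)$, uniformly in the nuisance parameter $\nu$. This is the order that Definition~\ref{def:local} permits. We do not claim that Definition~\ref{def:local} itself is necessary; the exact conditions are those of Corollary~\ref{cor:exact}.

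\section{Applications}\label{sec:applications}

In this section all candidates are external.

\subsection{Observational studies}

Each subgroup has $n$ i.i.d.\ units. A unit is treated with unknown probability $e\in[\varepsilon,1-\varepsilon]$, where $0<\varepsilon\le1/4$. Its binary outcome has mean $\mu_1$ if it is treated and $\mu_0$ otherwise. The target is $\theta=\mu_1-\mu_0$. Put
\[
\gamma_n=1\big/\Ch_n\big(1/(1-2\varepsilon)\big).
\]

\begin{proposition}\label{prop:obs}
Fix $G\ge2$ and let $d\to\infty$. All limit points of $\Sel(d,G)$ lie in $[\gamma_n/96,\,20\gamma_n]$. All limit points of $\Agg(d,G)$ lie in $[\gamma_n^4/(Cn),\,3\gamma_n^2]$, where $C$ is a universal constant.
\end{proposition}

For fixed $n$, adding subgroups does not drive the regret of any method to zero. The floor $\gamma_n$ is small exactly when $n\sqrt\varepsilon$ is large. This is much weaker than requiring $n\varepsilon$ to be large, which is needed for each subgroup to be likely to contain a treated unit.

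\subsection{Instrumental variables}

In each subgroup we observe standardized reduced-form and first-stage estimates
\[
(Y,W)\sim\mathcal N\left((\theta\alpha,\alpha),\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\right),\qquad|\theta|\le1,
\]
where $\rho\in(-1,1)$ is known and the first stage $\alpha$ is unknown.

\begin{theorem}\label{thm:iv}
Fix $c>0$, let $G\ge2$ and put $L=\log(d/\log G)$. Define
\[
\Lambda=\begin{cases}c^{1/2}L^{3/4}&\text{in the model }\alpha\ge c,\\ c\,L^{1/2}&\text{in the model }|\alpha|\ge c.\end{cases}
\]
There are $C=C(\rho)$ and $L_0=L_0(c,\rho)$ such that for $L\ge L_0$,
\[
e^{-C\Lambda}\le\Agg(d,G)\le\Sel(d,G)\le e^{-\Lambda/C}.
\]
\end{theorem}

Consistent selection is thus possible however small $c$ is. However large $c$ is, no method attains a rate that is polynomial in $d$. Knowing the sign of the first stage raises the exponent of $L$ from $1/2$ to $3/4$. For a known sign, our benchmark is a Chebyshev combination of truncated versions of the estimator of \citet{andrews}.

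\subsection{Experiments with a fixed number of events}

Each subgroup is randomized into two arms with equal follow-up and is observed until $n$ events have occurred. With constant event rates, the number of events in the treated arm is $X\sim\mathrm{Bin}(n,p)$, and $\theta=\log(p/(1-p))$ is the log rate ratio. The model is $|\theta|\le1$.

\begin{proposition}\label{prop:events}
For every $n\ge2$, $\liminf_{d\to\infty}\Sel(d,2)>0$, while $\Agg(d,G)\le4000\log G/d$ for all $d$ and $G$. The second bound is attained by the method of Section~\ref{sec:algorithm}.
\end{proposition}

With two events per subgroup, the data may never reveal which of two candidates is better. They still suffice to match the better one up to a term of order $1/d$.

\section{Conclusion}

For independent subgroups, nearly unbiased risk estimates are necessary for consistent selection, and for external candidates this means that a benchmark is necessary. An analyst who may report a new estimate needs less. Benchmarks that are accurate to second order around a guess, with a small enough constant, already give the rate $\log G/d$.

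The results have several limits. They are worst-case statements over candidates and parameters, and they do not cover dependent subgroups or nuisance parameters shared across subgroups. The formula of Theorem~\ref{thm:exact} is proved to be exact only when $\log G/d$ has a positive limit. The explicit aggregation method covers only external candidates. We have not optimized the constants or studied the methods numerically.

\newpage
\appendix
\section{SUPPLEMENTARY MATERIAL}

The auxiliary lemmas are in Section~\ref{sec:aux}. We also use the following standard facts.
\begin{itemize}
\item[(F1)] Clipping $T$ to $[-K,K]$ changes it by at most $T^2/(4K)$.
\item[(F2)] $\TV\le H$, and $H^2$ is jointly convex and subadditive over products. If $S$ is a uniform sign and $X\sim P_S$, then $\E|\E[S|X]|=\TV(P_+,P_-)$ and $\E(\E[S|X])^2\le H^2(P_+,P_-)$.
\item[(F3)] For a parameter in $[-1,1]$, the Bayes risks under priors $\pi$ and $\pi'$ differ by at most $4\TV(\pi,\pi')$, because the loss can be taken to lie in $[0,4]$.
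\item[(F4)] Let $0<x<y$, and let $q$ be a polynomial of degree at most $m$ with $q(0)=1$. By Chebyshev's inequality for polynomials, $\max_{[x,y]}|q|\ge1/\Ch_m\big(\frac{y+x}{y-x}\big)$. If $x\le y/4$, this is at least $\exp(-3m\sqrt{x/y})$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:selection}}

\begin{proof}
\textbf{Upper bound.} Before clipping, the statistic for $f$ has maximal bias $b_f$ and maximal second moment $\sigma_f^2$, with $b_f+t\sigma_f\le w$. By (F1), clipping adds at most $\sigma_f^2t^2/(4w)\le t\sigma_f/4$ to the bias. So $T_f$ has bias at most $w$ and variance at most $w^2/t^2$, and $|T_f-\E T_f|\le2w/t^2$.

Let $\xi_g=\E\hat R(g)-\hat R(g)$, and let $g^*$ minimize $R$. Since $\hat R(\bar g)\le\hat R(g^*)$,
\[
R(\bar g)-R(g^*)\le2w+\max_g\xi_g-\xi_{g^*}.
\]
Put $\zeta=t^2/(2w)$. As $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\zeta d\xi_g}\le\exp(d\zeta^2w^2/t^2)$. Therefore
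\[
\E\max_g\xi_g\le\frac{\log G}{\zeta d}+\frac{\zeta w^2}{t^2}=\frac52w.
\]
The regret is at most $5w$. Now let $w\downarrow\Omega(t)$.

\textbf{Lower bound.} Let $B=\lfloor\log_2G\rfloor$ and $m=\lfloor d/(2B)\rfloor\ge1$. Then
\begin{equation}\label{eq:blocks}
Bm\ge d/4,\qquad t\le m^{-1/2}\le2.5\,t.
\end{equation}
Fix $f,f'\in\mathcal F$ and put $\phi=R_f-R_{f'}$, so that $|\phi|\le4$. Form $B$ blocks of $2m$ subgroups. In each block there are two options: use $f$ on the first half and $f'$ on the second, or the reverse. The candidates are the $2^B$ combinations of options, repeated if $2^B<G$. They all use $f$ outside the blocks. The regret is then $1/d$ times a sum of regrets over blocks.

In a given block, let $D$ be the sum of $\phi(\eta_j)$ over the first half minus the sum over the second half. The two options have regrets $(|D|\pm D)/2$. Under any prior, the expected regret in the block is therefore at least
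\begin{equation}\label{eq:blockregret}
\tfrac12\big(\E|D|-\E|\E[D|X_1,\dots,X_d]|\big).
\end{equation}

Let $(\lambda,u)$ be admissible at level $t/4$, as defined before Lemma~\ref{lem:duality}, with $\delta'=\E[u\phi]\ge0$. Independently for each block, draw a uniform sign $S$. Given $S$, draw the $\eta_j$ independently, from $(1+Su)\lambda$ on the first half and from $(1-Su)\lambda$ on the second. Then $\E[D|S]=2m\delta'S$ and $\Var(D|S)\le32m$. By \eqref{eq:hellinger}, (F2) and \eqref{eq:blocks},
\[
\E|\E[S|X_1,\dots,X_d]|\le\sqrt{2m\cdot2(t/4)^2}\le\tfrac12 .
\]
Hence $\E|D|\ge2m\delta'$ and $\E|\E[D|X_1,\dots,X_d]|\le m\delta'+\sqrt{32m}$. So \eqref{eq:blockregret} is at least $\frac m2(\delta'-15t)$.

By Lemma~\ref{lem:duality}, the supremum of $\delta'$ is at least $\omega_\phi(t/4)/6-t\ge\omega_\phi(t)/24-t$. Thus
\[
\Sel(d,G)\ge\frac{Bm}{2d}\Big(\frac{\omega_\phi(t)}{24}-16t\Big)_+\ge\frac{\omega_\phi(t)}{192}-2t .
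\]
Take the supremum over $f$ and $f'$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:selection}}

\begin{proof}
Theorem~\ref{thm:selection} and \eqref{eq:external} give
\begin{equation}\label{eq:selext}
\omega(t)/48-2t\le\Sel(d,G)\le20\,\omega(t)+5t .
\end{equation}
This proves part 1 and the sufficiency in part 2.

For necessity in part 2, \eqref{eq:selext} gives $\omega(t)=O(t)$ along a sequence $t\to0$. So there are statistics $T_k$ whose maximal bias tends to zero and whose second moments are bounded uniformly in $k$ and $\eta$. By the Halmos--Savage theorem, some countable mixture $Q$ of the $P_\eta$ dominates the model. The $T_k$ are bounded in $L^2(Q)$. By weak compactness and Mazur's lemma, a sequence of convex combinations of ever later $T_k$ converges $Q$-almost surely to a statistic $T$. It then converges almost surely under each $P_\eta$. Uniform integrability shows that $T$ is unbiased, and Fatou's lemma bounds its second moment.

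For part 3, note that $\omega(t)\ge t\sup|\theta|$ because $t\le1$. With \eqref{eq:selext}, this gives the upper bound. For the lower bound, by \eqref{eq:selext} it suffices to show that $\Sel(d,G)\ge ct$ for some $c>0$.

Use $B$ blocks of odd size $k=2m-1$. The two options in a block are the constants $\theta(\eta)$ and $\theta(\eta')$. Draw each $\eta_j$ uniformly from $\{\eta,\eta'\}$. The risk difference $D$ is then $(\theta(\eta)-\theta(\eta'))^2$ times a simple random walk $Z_k$.

Let $v=1-\TV(P_\eta,P_{\eta'})>0$. Both laws contain a common component of mass $v$. Reveal which observations came from that component, and reveal $\eta_j$ for all others. This can only decrease \eqref{eq:blockregret}. The bound becomes a positive constant times $\E|Z_k|-\E|Z_{k-K}|$, where $K\sim\mathrm{Bin}(k,v)$ is independent of the walk. We have $\E|Z_{i+1}|-\E|Z_i|=\PP[Z_i=0]$, which is at least $(2k)^{-1/2}$ for even $i<k$. Since $k$ is odd,
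\[
\E|Z_k|-\E|Z_{k-K}|\ge\frac{\E K}{2\sqrt{2k}}=\frac{v\sqrt k}{2\sqrt2}.
\]
Summing over blocks and using \eqref{eq:blocks} gives $\Sel(d,G)\ge ct$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
\textbf{Part 1.} Fix the candidates. Apply Lemma~\ref{lem:minimax} to estimators with values in $[-1,1]^d$, with one function for each $(g,\eta_1,\dots,\eta_d)$, namely the risk minus $R(g)$. It suffices to treat a finitely supported prior on $(g,\eta_1,\dots,\eta_d)$.

For such a prior, use $\hat\theta_j=\E[\theta_j|X_1,\dots,X_j]$. Let $\pi_j$ be the conditional law of $(f_{gj},\eta_j)$ given $X_{<j}=(X_1,\dots,X_{j-1})$. Given $X_{<j}$, $g$ and $\eta_j$, the law of $X_j$ is $P_{\eta_j}$. So $\pi_j$ is a configuration, and
\[
\E\big[(\hat\theta_j-\theta_j)^2-(f_{gj}(X_j)-\theta_j)^2\,\big|\,X_{<j}\big]=\Delta(\pi_j)\le\Psi(I(\pi_j)).
\]
By data processing and the chain rule,
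\[
\sum_j\E I(\pi_j)\le\sum_jI(g;X_j|X_{<j})=I(g;X_1,\dots,X_d)\le\log G .
\]
Since $\Psi$ is concave and nondecreasing, Jensen's inequality proves the claim.

\textbf{Part 2.} The function $\Psi$ is continuous at $r>0$. In view of part 1, it suffices to show that $\liminf\Agg(d,G)\ge\sum_uw_u\Delta(\pi_u)$ whenever $\sum_uw_uI(\pi_u)<r'<r$.

Draw labels $u_1,\dots,u_d$ independently with probabilities $w_u$. Given the labels, draw all $f_{gj}$ independently, $f_{gj}$ from the first marginal of $\pi_{u_j}$. Let $\mathcal C$ denote the labels together with the array of rules. Draw $g$ uniformly and independently of $\mathcal C$, and then draw the $\eta_j$ independently from $\pi_{u_j}(\cdot\,|f_{gj})$. Bounding the minimax regret by the Bayes regret, averaging over $\mathcal C$, and using symmetry in $j$, we obtain
\begin{equation}\label{eq:bayes}
\Agg(d,G)\ge\E\big(\E[\theta_1|X_1,\dots,X_d,\mathcal C]-\theta_1\big)^2-\E(f_{g1}(X_1)-\theta_1)^2 .
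\end{equation}

Let $q_i=\PP[g=i|X_2,\dots,X_d,\mathcal C]$. These probabilities do not involve $u_1$ or the first column $(f_{i1})_i$, and are independent of them. Given $X_2,\dots,X_d$ and $\mathcal C$, the law of $f_{g1}$ is $\hat\pi(f)=\sum_iq_i1\{f_{i1}=f\}$. For each of the finitely many rules $f$ that occur,
\[
\E\big(\hat\pi(f)-\pi_{u_1}(f)\big)^2\le\E\sum_iq_i^2=\E q_g .
\]
Suppose that $\E q_g\to0$. Then the conditional law of $\eta_1$ approaches the second marginal of $\pi_{u_1}$ in expected total variation. By (F3), the right side of \eqref{eq:bayes} tends to $\sum_uw_u\Delta(\pi_u)$.

It remains to show that $\E q_g\to0$. Let $p_u(x|f)$ and $p_u(x)$ be the conditional and marginal densities of $X$ under $\pi_u$, and put
\[
\ell_i=\prod_{j\ge2}\frac{p_{u_j}(X_j|f_{ij})}{p_{u_j}(X_j)} .
\]
The variable $\log\ell_g$ is a sum of $d-1$ i.i.d.\ integrable terms with mean $\sum_uw_uI(\pi_u)$. So $\PP[\ell_g>e^{r'd}]\to0$. Let $\E_0$ refer to the law under which, given $\mathcal C$, the $X_j$ are independent with densities $p_{u_j}$. Since $\sum_iq_i\le1$,
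\[
\E\big[q_g1\{\ell_g\le e^{r'd}\}\big]=\frac1G\sum_i\E_0\big[\ell_iq_i1\{\ell_i\le e^{r'd}\}\big]\le\frac{e^{r'd}}{G}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
For external candidates, $\Agg\ge0$ and $\Psi\ge0$. Sufficiency in part 1 follows from the first part of Theorem~\ref{thm:exact}. Conversely, suppose that $\Psi(r)\ge\psi>0$ for all $r>0$. By the second part, there are $d_1<d_2<\cdots$ such that $\Agg(d,\lceil e^{d/k}\rceil)\ge\psi/2$ for $d\ge d_k$. Take $G_d=\lceil e^{d/k}\rceil$ for $d_k\le d<d_{k+1}$.

By Theorem~\ref{thm:exact}, the bound in part 2 holds if and only if $\Psi(r)\le Kr$ for all $r>0$. This is equivalent to $\Delta(\pi)\le KI(\pi)$ for all configurations. For constant rules, $\Delta(\pi)\le\Var\E[\theta|f]-\Var\E[\theta|X]$, so \eqref{eq:infoineq} with $A=f$ is sufficient. Conversely, given $(A,\eta)$, take $f=\E[\theta|A]$. Then $\Delta(\pi)$ is the left side of \eqref{eq:infoineq}, and $I(\pi)\le I(A;X)$.
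\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Consider step $j$ and condition on $X_1,\dots,X_{j-1}$. Write $x=\theta_j-a$, and let $p'_g$ be the updated weights. By \eqref{eq:moments} and $|\delta_g|\le2$, we have $\E z_g^2\le4(\sigma+1)^2\delta_g^2$. Thus
\begin{equation}\label{eq:second}
\tfrac\beta2\,\E z_g^2\le\epsilon\delta_g^2 .
\end{equation}
Let $\psi(y)=1+y+y^2/2$. For all real $y$ we have $\log\psi(y)\ge y-y^2/2$, because $\psi(y)\ge e^y$ for $y\le0$ and $\psi(y)\ge1+y$ for $y\ge0$. By \eqref{eq:bracket} and the choice of sign in $z_g$, we have $\E z_g\ge2\delta_gx-(1-\epsilon)\delta_g^2$. With \eqref{eq:second}, this gives
\begin{equation}\label{eq:numerator}
\beta^{-1}\E\log\psi(\beta z_g)\ge2\delta_gx-\delta_g^2 .
\end{equation}

Next, $\sum_ip_i\delta_i=0$. So the positive and negative parts of $\delta_i$ have the same weighted mean, and this mean is at most $\sqrt V/2$. Hence
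\[
\sum_ip_i\E z_i\le\sqrt V\,\E[T_a^+-T_a^-]-(1-\epsilon)V .
\]
Using $\log y\le y-1$, \eqref{eq:width} and \eqref{eq:second}, we obtain
\begin{equation}\label{eq:denominator}
\beta^{-1}\E\log\sum_ip_i\psi(\beta z_i)\le2\kappa\sqrt V\,x\,\E U_a+2b\sqrt V-(1-2\epsilon)V .
\end{equation}

On the other hand, \eqref{eq:estimator} and $\E U_a^2\le1$ give
\[
\E(\hat\theta_j-\theta_j)^2-(a_{gj}-\theta_j)^2\le\kappa^2V-2\kappa\sqrt V\,x\,\E U_a+2\delta_gx-\delta_g^2 .
\]
The second term on the right is the gain from the step toward the data. It cancels the first term in \eqref{eq:denominator}, which is the cost of the bias. Since $1-2\epsilon-\kappa^2=\epsilon$, inequalities \eqref{eq:numerator} and \eqref{eq:denominator} yield
\[
\E(\hat\theta_j-\theta_j)^2-(a_{gj}-\theta_j)^2\le\frac1\beta\E\log\frac{p_g'}{p_g}+2b\sqrt V-\epsilon V\le\frac1\beta\E\log\frac{p_g'}{p_g}+\frac{b^2}{\epsilon}.
\]
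Take expectations and sum over $j$. The logarithms telescope to at most $\log G$. Dividing by $d$ and inserting $\epsilon$ and $\beta$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
Under Bernoulli laws, the mean of any statistic is a polynomial of degree at most $n$ in $y=\E Y_1$. These polynomials form a closed subspace of $C[0,1]$ that does not contain $\varphi$. So $\omega(0)>0$, and \eqref{eq:selext} proves part 1.

Let $l=\min\varphi'$. Choose a polynomial $P$ with $|\varphi''-P''|\le l$ on $[0,1]$, and put $n_0=\max(2,\deg P)$ and $y_a=\varphi^{-1}(a)$. By Taylor's theorem, $\varphi(y)$ lies between the two polynomials
\[
P(y)+(\varphi-P)(y_a)+(\varphi-P)'(y_a)(y-y_a)\pm\tfrac l2(y-y_a)^2 .
\]
Define $T_a^\pm$ by replacing each power $y^k$ with $Y_1\cdots Y_k$. These statistics are bounded by a constant that depends only on $\varphi$. Let $U_a=Y_1-y_a$. The bracket has width $l(y-y_a)^2\le(\theta-a)\E U_a$. So Theorem~\ref{thm:local} applies with $\kappa=1/2$ and $b=0$.
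\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}

\begin{proof}
Work in the submodel, indexed by $N\times\{+,-\}$, on which $\phi=\pm1$. Put $\tau=\gamma^2t/1000$. By Lemma~\ref{lem:duality}, $\delta_\phi(\tau)\ge\gamma/6-\tau>\gamma/7$. Choose $(\lambda,u)$ admissible at level $\tau$ with $\E[u\phi]\ge\gamma/7$.

Let $\lambda^*$ be the image of $\lambda$ under the flip of the sign, and define
\[
\pi_\pm=\tfrac12\big((1\pm u)\lambda+\lambda^*\big),\qquad\bar\pi=\tfrac12(\pi_++\pi_-)=\tfrac12(\lambda+\lambda^*).
\]
Under $\pi_\pm$, the mean of $\phi$ is $\pm\chi$, where $\chi=\E[u\phi]/2\ge\gamma/14$. By \eqref{eq:hellinger} and convexity, the two marginal laws of $X$ have squared Hellinger distance at most $\tau^2$. Under $\bar\pi$, the sign $\phi$ is uniform given $\nu$. By (F2), the Bayes risk for $\phi$ under $\bar\pi$ is at least $1-h^2$, even if $\nu$ is revealed.

Split the subgroups into $B=\lfloor\log_2G\rfloor$ blocks of size at most $\lceil d/B\rceil$. Independently for each block, draw a uniform sign $S$ and then draw the parameters independently from $\pi_S$. The candidates are the $2^B$ vectors that are constant on each block with value $a+s\chi$ or $a-s\chi$. The candidate with the correct signs has expected risk $s^2(1-\chi^2)$.

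Fix a subgroup, and let $z$ be the conditional mean of its block's sign given the data of all other subgroups. Its block has at most $d/B\le2/t^2$ other members. So $\E|z|\le\sqrt2\,\tau/t$ by (F2). Given those data, the law of the subgroup's parameter is within total variation $|z|/2$ of $\bar\pi$. By (F3), the Bayes risk for its $\theta_j$ is at least $s^2(1-h^2-2\sqrt2\,\tau/t)$. Therefore
\[
\Agg(d,G)\ge s^2\gamma^2\Big(\frac1{196}-\frac1{10^6}-\frac{2\sqrt2}{1000}\Big)\ge\frac{s^2\gamma^2}{1000}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:obs}}

\begin{proof}
Let $q(e)=\gamma_n\Ch_n\big((1-2e)/(1-2\varepsilon)\big)$. Then $q(0)=1$, and $|q|\le\gamma_n$ on $[\varepsilon,1-\varepsilon]$. Let $N_1,N_0$ be the sizes of the two arms and $\bar Y_1,\bar Y_0$ their mean outcomes. Expanding in the Bernstein basis gives a function $v$ with $v(0)=0$ and $\E v(N_1)=1-q(e)$. The bounded statistic
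\[
T=v(N_1)(\bar Y_1-\tfrac12)-v(N_0)(\bar Y_0-\tfrac12)
\]
has absolute bias $|(\mu_1-\frac12)q(e)-(\mu_0-\frac12)q(1-e)|\le\gamma_n$. The upper bounds follow from \eqref{eq:selext} and from Theorem~\ref{thm:local} with $\kappa=0$.

For the lower bounds, take the paired submodel $\mu_0=\frac12$, $\mu_1=\frac12\pm s$, $\nu=e$. The two means $F_\pm(e)$ of any statistic are polynomials of degree at most $n$, and they agree at $e=0$. Applying (F4) to $1-(F_+-F_-)/2$ gives $\omega_{\rm loc}(0)\ge\gamma_n$.

With $s=1/2$ we obtain $\omega(0)\ge\gamma_n/2$, and \eqref{eq:selext} gives the bound for selection. For aggregation, $h^2\le2n(1-\sqrt{1-4s^2})\le8ns^2$. Apply Theorem~\ref{thm:necessary} with $\gamma=\gamma_n$ and $s=\gamma_n/(1000\sqrt{8n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iv}}

\begin{proof}
Note that $t=e^{-L/2}$, and that $\log L=o(\Lambda)$ and $\Lambda=o(L)$ as $L\to\infty$. We take $L$ large throughout.

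\textbf{Upper bound.} Consider statistics of the form $T=\rho+(Y-\rho W)v(W)$. The variable $Y-\rho W$ is independent of $W$, with mean $(\theta-\rho)\alpha$ and variance at most one. If $\alpha\,\E v(W)=1-q(\alpha)$, then
\begin{equation}\label{eq:ivstat}
|\E T-\theta|\le2|q(\alpha)|,\qquad\|T\|_2\le1+(1+2|\alpha|)\|v(W)\|_2 .
\end{equation}

\emph{Case 1: $\alpha\ge c$.} Let $m=\lfloor L/8\rfloor$, $x=c/\sqrt m$ and
\[
P(y)=\frac{\Ch_m(2e^xy-1)}{\Ch_m(2e^x-1)}=\sum_{k=0}^mc_ky^k .
\]
Then $\sum_kc_k=1$. All roots of $P$ are positive, so $\sum_k|c_k|=|P(-1)|$. The ratio $\Ch_m(y+2)/\Ch_m(y)$ decreases in $y\ge1$, as one sees by factoring $\Ch_m$. Hence $\sum_k|c_k|\le\Ch_m(3)\le6^m$. Define
\[
v(w)=\sum_{k=0}^mc_k\int_0^{k/\sqrt m}e^{-\xi w-\xi^2/2}\,d\xi .
\]
Since $\E e^{-\xi W-\xi^2/2}=e^{-\xi\alpha}$, we get $q(\alpha)=P(e^{-\alpha/\sqrt m})$. Also $2e^x-1\ge\cosh(2\sqrt x)$. So for $\alpha\ge c$,
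\[
|q(\alpha)|\le\frac1{\cosh(2m\sqrt x)}\le2\exp(-2c^{1/2}m^{3/4}).
\]
The $L^2$ norm of $e^{-\xi W-\xi^2/2}$ is $e^{-\xi\alpha+\xi^2/2}$. Thus $\|v(W)\|_2\le6^me^{m/2}\min(\sqrt m,1/\alpha)$. By \eqref{eq:ivstat}, $t\|T\|_2\le te^{3m}\le e^{-L/8}$.

\emph{Case 2: $|\alpha|\ge c$.} Let $k=\lfloor c\sqrt L/(2e)\rfloor$. Let $Z$ be the sum of $k$ independent uniform variables on $[-e/c,e/c]$, so that $|Z|\le\sqrt L/2$. Define
\[
v(w)=\E_Z\int_0^{|Z|}\sin(\xi w)\,e^{\xi^2/2}\,d\xi .
\]
Then $q(\alpha)=\E\cos(Z\alpha)=\big(\sin(e\alpha/c)/(e\alpha/c)\big)^k$, and $|q(\alpha)|\le e^{-k}$ for $|\alpha|\ge c$. We have $|v|\le\sqrt L\,e^{L/8}$. The second mean value theorem gives $|wv(w)|\le2e^{L/8}$. Writing $\alpha=W-(W-\alpha)$, we get $|\alpha|\,\|v(W)\|_2\le(2+\sqrt L)e^{L/8}$. So $t\|T\|_2\le e^{-L/4}$.

In both cases $\omega(t)\le e^{-\Lambda/C}$. The upper bound follows from \eqref{eq:selext} after enlarging $C$.

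\textbf{Lower bound.} Put $K=1/(1-|\rho|)$, $m=\lceil L\rceil$, $R=\sqrt{m/(4K)}$ and $l=R/e^2$. We may assume that $l\ge4c$. For $0<s\le1$, consider the paired submodel $\theta=\pm s$, $\alpha\in N$. Here $N=[c,l]$ in Case 1 and $N=\{c\le|\alpha|\le l\}$ in Case 2.

Let $T$ have bias at most $b$ for $\phi=\theta/s$, and second moment at most $\sigma^2$, on this submodel. Let $F_\pm(z)$ be its expectation when $(Y,W)$ has mean $(\pm sz,z)$. Changing measure from $z=c$ gives
\[
F_\pm(z)=\E_{\pm,c}\big[T\exp\big((z-c)M_\pm-(z-c)^2\Var(M_\pm)/2\big)\big],
\]
where the score $M_\pm$ is centered Gaussian with variance at most $2K$. So $F_\pm$ extends to an entire function, and $|F_\pm(z)|\le\sigma e^{K|z-c|^2}$ by the Cauchy--Schwarz inequality.

The function $F=(F_+-F_-)/2$ satisfies $F(0)=0$, $|F-1|\le b$ on $N$, and $|F|\le\sigma e^m$ on the circle $|z|=R$. By Cauchy's estimates, its Taylor polynomial $F_m$ of degree $m$ at zero satisfies
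\[
|F-F_m|\le\sigma e^m\sum_{i>m}e^{-2i}\le\sigma e^{-m}\qquad\text{for }|z|\le l .
\]
Thus $q=1-F_m$ has $q(0)=1$ and $|q|\le b+\sigma e^{-m}$ on $N$.

In Case 1, apply (F4) to $q$ on $[c,l]$. In Case 2, apply it to the even part of $q$, as a polynomial in $z^2$ on $[c^2,l^2]$. We obtain $\omega_{\rm loc}(e^{-m})\ge\gamma$, where
\[
\gamma=\exp\big(-3m\sqrt{c/l}\big)\ \text{ in Case 1},\qquad\gamma=\exp(-3mc/l)\ \text{ in Case 2}.
\]
In both cases $\gamma$ does not depend on $s$, and $\gamma\ge e^{-C\Lambda}$. Since $\Lambda=o(L)$, we have $e^{-m}\le\gamma^2t/1000$.

The squared Hellinger distance between two normal laws with equal covariance is at most a quarter of their squared Mahalanobis distance. So $h\le sl\sqrt K$. Take $s=\gamma/(1000\,l\sqrt K)$. Theorem~\ref{thm:necessary} gives $\Agg(d,G)\ge\gamma^4/(CL)$. This is at least $e^{-C\Lambda}$ after enlarging $C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:events}}

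\begin{proof}
The logit is not a polynomial in $p$. As in the proof of Corollary~\ref{cor:smooth}, $\omega(0)>0$ and selection is inconsistent.

Let $p_a=1/(1+e^{-a})$. For $|\theta|,|a|\le1$, we have $0.1966\le p(1-p)\le\frac14$, and both $|2p-1|$ and $|p-p_a|$ are at most $0.463$. On this range the logit has first derivative at least $4$ and second derivative of absolute value at most $12$. Define
\begin{gather*}
S_a=\frac{X(X-1)}{n(n-1)}-2p_a\frac Xn+p_a^2,\qquad U_a=\frac{X/n-p_a}{0.6},\\
T_a^\pm=a+\frac{X/n-p_a}{p_a(1-p_a)}\pm6S_a .
\end{gather*}
Since $\E S_a=(p-p_a)^2$, Taylor's theorem gives \eqref{eq:bracket}. The bracket has width $12(p-p_a)^2$, while $(\theta-a)\E U_a\ge4(p-p_a)^2/0.6$. So \eqref{eq:width} holds with $\kappa=0.9$ and $b=0$.

For $n\ge2$, we have $\E U_a^2\le(1/8+0.463^2)/0.36<1$. The statistic $S_a$ is an average of products $(Y_i-p_a)(Y_k-p_a)$ of event indicators centered at $p_a$. So $|S_a|\le1$ and $|T_a^\pm-a|\le10$. Theorem~\ref{thm:local} now gives the constant $6\cdot11^2/0.19<4000$.
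\end{proof}

\subsection{Auxiliary Lemmas}\label{sec:aux}

The first lemma is a special case of the minimax theorem of \citet{fan}.

\begin{lemma}\label{lem:minimax}
Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $(F_i)$ be a family of convex, lower semicontinuous real functions on $\mathcal K$. Then
\[
\min_{T\in\mathcal K}\sup_iF_i(T)=\sup_\lambda\min_{T\in\mathcal K}\sum_i\lambda_iF_i(T),
\]
where $\lambda$ ranges over finitely supported probability vectors.
\end{lemma}

We apply it to statistics with values in a fixed cube, with the weak$^*$ topology of $L^\infty(\mu)$ or $L^\infty(\mu^{\otimes d})$. By Assumption~\ref{ass}, this set is compact and expectations are continuous on it. Second moments are lower semicontinuous, because $\E T^2=\sup_S\E[2ST-S^2]$ over bounded $S$.

Let $\lambda$ be a finitely supported prior, and draw $\eta\sim\lambda$ and $X\sim P_\eta$. For a function $u=u(\eta)$, call $(\lambda,u)$ \emph{admissible at level $\tau$} if
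\[
|u|\le1,\qquad\E u=0,\qquad\|\E[u|X]\|_2\le\tau .
\]
Then $(1\pm u)\lambda$ are priors. Their marginal laws $P_\pm$ have densities $1\pm\E[u|X]$ with respect to the marginal law under $\lambda$. Hence
\begin{equation}\label{eq:hellinger}
H^2(P_+,P_-)=2-2\,\E\sqrt{1-\E[u|X]^2}\le2\tau^2 .
\end{equation}
Let $\delta_\phi(\tau)$ be the supremum of $\E[u\phi]$ over pairs that are admissible at level $\tau$. The next lemma adapts the duality of \citet{polyanskiy}.

\begin{lemma}\label{lem:duality}
For bounded $\phi$ and $\tau>0$, $\ \omega_\phi(\tau)\le6\,\delta_\phi(\tau)+6\tau\sup|\phi|$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_\phi(\tau)\ge0$ and $\sigma=\delta/\tau+\sup|\phi|$. We may assume that $\sigma>0$. Fix a finitely supported $\lambda$, let $|u|\le1$, and put $v=\E[u|X]$. The function $(u-\E u)/2$, multiplied by $\min(1,2\tau/\|v\|_2)$, is admissible. Since $|\E u|\le\|v\|_2$, it follows that
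\[
\E[u\phi]\le2\delta\Big(1+\frac{\|v\|_2}{2\tau}\Big)+\|v\|_2\sup|\phi|=2\delta+\max_{\|T\|_2\le\sigma}\E[u\,T(X)].
\]
The vectors $(\E_\eta T)_{\eta\in\operatorname{supp}\lambda}$ with $\|T\|_2\le\sigma$ form a compact convex set. By the finite-dimensional minimax theorem, there is a $T$ with
\[
\int\E_\eta T^2\,d\lambda\le\sigma^2,\qquad\int|\E_\eta T-\phi(\eta)|\,d\lambda\le2\delta .
\]
Clip $T$ to $[-\sigma/\tau,\sigma/\tau]$, and let $F_\eta(T)=|\E_\eta T-\phi(\eta)|+(\tau/\sigma)\E_\eta T^2$. By (F1) and $\delta\le\tau\sigma$, the clipped statistic satisfies
\[
\int F_\eta(T)\,d\lambda\le2\delta+\tfrac54\tau\sigma\le\tfrac{13}4\tau\sigma .
\]
Since $\lambda$ was arbitrary, Lemma~\ref{lem:minimax} gives a single $T$ with $F_\eta(T)\le\frac{13}4\tau\sigma$ for all $\eta$. Its bias is at most $\frac{13}4\tau\sigma$, and its second moment is at most $\frac{13}4\sigma^2$. Hence $\omega_\phi(\tau)\le6\tau\sigma$.
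\end{proof}

\end{document}
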